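\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{Covariance estimation with exponentially many models:\\ oracle inequalities without remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many models can be compared at no cost when a covariance is estimated by projection from $n$ i.i.d.\ replications of a process. Under a kurtosis condition alone, we construct a data driven estimator whose quadratic risk is at most $1+o(1)$ times that of the best of $M$ arbitrary models, provided $\log M=o(n)$. The bound has no additive term and is uniform in the covariance and in the number of observation points. The condition on $M$ is necessary. For Gaussian data, the best possible ratio to the oracle risk is of order $\min\{n,1+\sqrt{(\log M)/n}\}$. Rules which select a single model reach the ratio $1+o(1)$ exactly when $\log M=o(\sqrt n)$, and the penalized rule of Biscay, Lescornel and Loubes does so in this whole range.
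\end{abstract}
{\bf Keywords}: covariance estimation, model selection, risk inflation, aggregation, heavy tails.

\section{Introduction}

The covariance of a random process is the basic input of kriging and of functional principal component analysis, and it often has to be estimated without a parametric form. Bigot, Biscay, Loubes and Mu\~niz-Alvarez \cite{BBLM} proposed to expand the process on finitely many functions of a dictionary, and to choose these functions by penalized least squares as in Baraud \cite{Bar}. Their penalty involves unknown fourth moments. Biscay, Lescornel and Loubes \cite{BLL} replaced it by an empirical one, and an unbiased version is studied in \cite{LLC}.

The aim of these works is an estimator which does as well as the best model. Their guarantees, like those for cross-validation \cite{BHLD}, contain an additive remainder which can be much larger than the risk of that model. In regression a loss is unavoidable: choosing a subset of $K$ orthogonal regressors inflates the risk by a factor of order $\log K$ \cite{DJ,FG}. We show that covariance estimation behaves differently. The remainder can be removed and the leading constant taken close to one, for exponentially many models and with only four moments.

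\medskip
Let $X$ be a centred real process. We observe $n$ independent copies of $X$ at fixed points $t_1,\dots,t_p$, that is, $n$ copies $x_1,\dots,x_n$ of the vector $x=(X(t_1),\dots,X(t_p))^\top$, and we estimate $\Sigma=\E xx^\top$. A model $m$ is a finite set of functions. Their values at the $t_j$ span a subspace of $\R^p$, with orthogonal projection $\Pi_m$, and the corresponding estimator is
$$\widehat\Sigma_m=\Pi_mS\Pi_m,\qquad S=\frac1n\sum_{i=1}^nx_ix_i^\top .$$
For a collection $\cM$ of at most $M$ models, the oracle risk is
$$R_0=\min_{m\in\cM}\E\|\widehat\Sigma_m-\Sigma\|^2,$$
where $\|\cdot\|$ is the Frobenius norm. We study the smallest factor $\rho$ for which a risk of at most $\rho R_0$ can be guaranteed, whatever $p$, $\Sigma$ and the models may be.

\medskip
Section \ref{s2} sets the framework and reviews the known bounds. Section \ref{s3} presents the estimator, the oracle inequalities and the lower bounds. The tools are stated in Section \ref{s4}, and all proofs are in the Appendix.

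\section{Statistical model and notations}\label{s2}

We write $\langle\cdot,\cdot\rangle$ for the scalar product of vectors or of matrices, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\op$ for the operator norm. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>p$, and $\Lambda_k(A)$ is the sum of the $k$ largest eigenvalues of a non-negative matrix $A$. Throughout, $\Sigma\neq0$, $M\ge2$ and $L=\log M$. The letters $c,C$ denote positive numerical constants which may change from line to line. Minimizers are chosen measurably, and $0/0=0$.

All projections are orthogonal. For a projection $\Pi$ of $\R^p$ we set $\Pi^\perp=\Id-\Pi$ and
$$\cP_\Pi A=\Pi A\Pi,\qquad \cQ_\Pi A=A-\Pi A\Pi .$$
These are complementary projections of the space of symmetric matrices. The risk of $\Pi S\Pi$ is
\begin{equation}\label{risk}
R(\Pi)=b(\Pi)^2+\frac{v(\Pi)}n,\qquad b(\Pi)=\|\cQ_\Pi\Sigma\|,\qquad v(\Pi)=\E|\Pi x|^4-\|\Pi\Sigma\Pi\|^2 .
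\end{equation}
For $\Pi=\Pi_m$ we write $\cP_m,\cQ_m,b_m$, and $m_0$ denotes a model with risk $R_0$. Any family of projections can arise from a dictionary, so no relation between the $\Pi_m$ is assumed.

Given $\theta>0$, the rule of \cite{BLL} selects
\begin{equation}\label{rule}
\widehat m\in\arg\min_{m\in\cM}\Big\{\|S-\widehat\Sigma_m\|^2+\frac{1+\theta}{n^2}\sum_{i=1}^n\|\cP_m(x_ix_i^\top-S)\|^2\Big\}.
\end{equation}
Let $\Phi$ be the covariance matrix of $vec(xx^\top)$. The following is known for the quadratic risk.

If $\E|x|^{2\beta}<\infty$ for some $\beta>6$ and $n$ is large enough, then $\E\|\widehat\Sigma_{\widehat m}-\Sigma\|^2\le C(\theta,\beta)(R_0+\Delta/n)$, where $\Delta$ involves this moment and sums over all the models \cite[Theorem 3.1]{BLL}. With four moments, the unbiased version of \eqref{rule} has risk at most $(1+1/A)R_0+(4+A)\Tr(\Phi)/n$ for every $A>0$ \cite[Theorem 4.3]{LLC}. For bounded coordinates, cross-validation has a remainder of order $p^2L/n$ \cite[Theorem 1]{BHLD}.

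Medians of means \cite{LO,LM} allow exponentially many comparisons under heavy tails, at the usual price of $\|\Phi\|_\op L/n$. Covariance estimators with Gaussian-type deviations under bounded kurtosis are constructed in \cite{MZ,AM}; these works do not compare the estimator with a collection of models.

None of these remainders is uniformly small compared with $R_0$. Let $x$ be Gaussian with $\Sigma=\sqrt{np}\,ee^\top+\Id$, where $|e|=1$ and the line $\R e$ is one of the models. Then $R_0\le 9p$, whereas $\Tr(\Phi)/n\ge p^2/n$ and $\|\Phi\|_\op L/n\ge 2pL$.

\medskip
For $\kappa\ge3$, let $\cK_\kappa$ be the class of centred laws such that
\begin{equation}\label{kurt}
\Big(1+\frac1\kappa\Big)\big(\E\langle h,x\rangle^2\big)^2\le\E\langle h,x\rangle^4\le\kappa\big(\E\langle h,x\rangle^2\big)^2\qquad\text{for all }h\in\R^p .
\end{equation}
The right inequality is the usual bounded kurtosis condition. The left one only excludes marginals whose absolute value is nearly constant. The class $\cG$ of centred Gaussian laws is contained in $\cK_3$.

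Borrowing the term from \cite{FG}, we define the \emph{risk inflation} of a class $\mathcal C$ by
$$\rho_{\mathcal C}(n,M)=\sup_{p,\ |\cM|\le M}\ \inf_{\widetilde\Sigma}\ \sup_{\mathcal C}\ \frac{\E\|\widetilde\Sigma-\Sigma\|^2}{R_0},$$
where the infimum is over all estimators. We write $\rho^{\rm sel}_{\mathcal C}(n,M)$ when it is restricted to \emph{selection rules}, that is, estimators $\widehat\Sigma_{\widetilde m}$ with $\widetilde m$ any function of the data.

\section{Main results: oracle inequalities without remainder}\label{s3}

The estimator uses an aggregation rule described in Section \ref{s42}. This rule takes a projection $F$, candidate matrices $\Gamma_m$ which all have the same block $F\Gamma_mF$, and $2N$ new observations. It returns a convex combination of the candidates. Set
\begin{equation}\label{param}
T=\lceil32\log_2(2M^2)\rceil,\qquad \delta=(T/n)^{1/5},\qquad B=\lceil\delta^{-4}\rceil,\qquad N=TB .
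\end{equation}
Split the sample into four parts of sizes $N$, $2N$, $n-5N$ and $2N$. Let $S^{(1)}$ and $S^{(3)}$ be the empirical covariances of the first and third parts.
\begin{enumerate}
\item Aggregate the matrices $\Pi_mS^{(1)}\Pi_m$ on the second part, with $F=0$. Call the result $\overline\Sigma$.
\item Let $F$ project onto the $\min(N,p)$ leading eigenvectors of $\overline\Sigma$. Let $\Pi_m'$ project onto the sum of the ranges of $\Pi_m$ and $F$.
\item Aggregate the matrices $\Pi_m'S^{(3)}\Pi_m'$ on the fourth part, with this $F$. Call the result $\widetilde\Sigma$.
\end{enumerate}
The matrix $\widetilde\Sigma$ is non-negative and depends only on the data and on the collection. In particular, $\kappa$ need not be known.

\begin{theo}\label{th1}
There is a numerical constant $C$ such that, for every $p$, every collection of at most $M$ models, every law in $\cK_\kappa$ and every $n\ge C\kappa^2\log M$,
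$$\E\|\widetilde\Sigma-\Sigma\|^2\le\Big(1+C\kappa^3\Big(\frac{\log M}{n}\Big)^{1/5}\Big)\min_{m\in\cM}\E\|\widehat\Sigma_m-\Sigma\|^2 .$$
\end{theo}

The oracle on the right uses all $n$ observations. The next result concerns the rule \eqref{rule} itself. Set
$$\psi(n,M)=\min\Big\{1,\frac{\sqrt L}{n^{1/4}}\Big\}+\sqrt{\frac Ln}.$$

\begin{theo}\label{th2}
Let $x$ be Gaussian, $n\ge4$ and $L\le n^3$. The rule \eqref{rule} with $\theta=1$ satisfies
$$\E\|\widehat\Sigma_{\widehat m}-\Sigma\|^2\le\big(1+C\psi(n,M)\big)R_0 .$$
\end{theo}

\begin{theo}\label{th3}
There is a numerical constant $n_0$ such that, for $n\ge n_0$ and $M\ge2$,
\begin{align}
\rho_\cG(n,M)&\ge1+c\min\{1,L/n\}-C/n,\label{lb1}\\
\rho_\cG(n,M)&\ge c\min\{n,1+\sqrt{L/n}\},\label{lb2}\\
\rho^{\rm sel}_\cG(n,M)&\ge1+c\,\psi(n,M)\qquad\text{if }L\le n^3.\label{lb3}
\end{align}
\end{theo}

\begin{cor}\label{cor}
Let $n\ge n_0$. Limits are taken as $n\to\infty$ with $M=M_n$ and $\kappa$ fixed.
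\begin{enumerate}
\item[(a)] For $\mathcal C=\cG$ or $\cK_\kappa$, we have $\rho_{\mathcal C}(n,M)\to1$ if and only if $\log M=o(n)$.
\item[(b)] $\rho_\cG(n,M)\asymp\min\{n,1+\sqrt{(\log M)/n}\}$.
\item[(c)] $\rho^{\rm sel}_\cG(n,M)-1\asymp\psi(n,M)$ for $\log M\le n^3$. Moreover $\rho^{\rm sel}_\cG(n,M)\to1$ if and only if $\log M=o(\sqrt n)$.
\end{enumerate}
\end{cor}

For instance, one can match the best subset of at most $k$ functions from an arbitrary dictionary of size $K$ as soon as $k\log(eK/k)=o(n)$. The rule of \cite{BLL} has the optimal order of excess risk among selection rules for Gaussian data and $L\le n^3$. However, when $\sqrt n\lesssim L\ll n$, every selection rule loses a constant factor in the worst case, and $\widetilde\Sigma$ does not. We do not claim that the exponent $1/5$ is optimal, since \eqref{lb1} has exponent $1$. We also leave open the order of $\rho_{\cK_\kappa}$ for $L\gg n$.

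The proofs use the fact that the noise is tied to the matrix being estimated. A small oracle risk constrains the whole spectrum of $\Sigma$, so that few directions can have a large variance. Adding $o(n)$ directions to a model costs almost nothing. Once the main directions have been added to all the models, their noise is common to all candidates and cancels in comparisons. Under heavy tails, the remaining directions of large variance must be kept out of the median of means, and they are located by a reweighting scheme.

\section{Technical results}\label{s4}

In this section the law of $x$ belongs to $\cK_\kappa$, and
$$a^2=(\kappa+2)\,nR_0 .$$

\subsection{Structure of the oracle risk}

The first lemma is a matrix form of the classical description of $\ell_1+\ell_2$ by Holmstedt \cite{Hol}.

\begin{lem}\label{spec}
We have $\Lambda_n(\Sigma)\le a$ and $\sum_{i>n}\lambda_i^2\le a^2/n$. Consequently
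$$\|\Sigma\|^2\le2a^2,\qquad\sum_{i>k}\lambda_i^2\le\frac{2a^2}k\ \ (1\le k\le n),\qquad\Lambda_k(\Sigma)\le2a\sqrt{\frac kn}\ \ (k\ge n).$$
\end{lem}

\begin{lem}\label{enl}
If $\Pi'=\Pi+E$, where $E$ is a projection of rank at most $k$ orthogonal to $\Pi$, then $R(\Pi')\le(1+2\kappa^3k/n)R(\Pi)$.
\end{lem}

Taking $\Pi'=\Id$ shows that $S$ itself has risk at most $(1+o(1))R_0$ when $p=o(n)$. Thus the choice of a model matters at first order only when $p\gtrsim n$, which is why we require bounds that are uniform in $p$.

\begin{lem}\label{var}
For every projection $P$ and every symmetric $D$ with $\|D\|\le1$,
$$\E\langle D,\cQ_P(xx^\top)\rangle^2\le24\kappa\Big(a\,\E|DP^\perp x|^2+\frac{a^2}n\Big).$$
\end{lem}

\subsection{Aggregation under four moments}\label{s42}

Fix a projection $F$ and symmetric matrices $D_1,\dots,D_J$ with $\|D_j\|\le1$ and $FD_jF=0$. We estimate all the numbers $\langle D_j,\Sigma\rangle$ from $2N$ observations, where $N=TB$. Divide the first $N$ observations into $T$ blocks of size $B$, with empirical covariances $S_1,\dots,S_T$. Let $S'$ be the empirical covariance of the other $N$.

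Start from $\alpha_{1,j}=1/J$, and do the following for $t=1,\dots,T$.
\begin{itemize}
\item Set $\nu_t=\sum_j\alpha_{t,j}D_j^2$. Let $E_t$ project onto the eigenvectors of $F^\perp\nu_tF^\perp$ with eigenvalue larger than $1/T$, and set $P_t=F+E_t$.
\item Compute $y_{t,j}=\Tr(P_t^\perp D_j^2P_t^\perp S_t)$ and $\bar y_t=\sum_j\alpha_{t,j}y_{t,j}$. Call $j$ \emph{flagged} in round $t$ if $y_{t,j}>16\bar y_t$.
\item Double the weights of the flagged indices and renormalize, which gives $\alpha_{t+1}$.
\end{itemize}
Finally set
$$\widehat\mu_j=\operatorname*{median}_{1\le t\le T}\ \big\langle D_j,\ \cQ_{P_t}S_t+\cP_{P_t}S'\big\rangle .$$
The update is the multiplicative weights rule \cite{FS}. It has been used to compute heavy-tailed mean estimators, with weights on the data \cite{HLZ}. Here the weights are on the directions $D_j$.

\begin{prop}\label{sim}
Assume that $32\log_2(2J)\le T\le n$, $B\ge5\cdot2^{16}\kappa$ and $\operatorname{rank}F\le n$. Let $s=\Lambda_T(F^\perp\Sigma F^\perp)$. Then
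$$\E\max_j\big(\widehat\mu_j-\langle D_j,\Sigma\rangle\big)^2\le\frac{C\kappa}N\Big(as+\frac{Ta^2}n\Big).$$
\end{prop}

Now let $\Gamma_m$, $m\in\cM$, be deterministic symmetric matrices with a common block $F\Gamma_mF$. Take for the $D_j$ their nonzero differences, normalized to have norm one, so that $J\le M^2$. If there is none, return the common matrix. Otherwise, let $\check\Sigma$ minimize $\max_j|\langle D_j,A\rangle-\widehat\mu_j|$ over symmetric matrices $A$. The aggregation rule returns $\Gamma_\pi=\sum_m\pi_m\Gamma_m$, where the probability vector $\pi$ minimizes
$$G(\pi)=\|\Gamma_\pi-\check\Sigma\|^2+\sum_m\pi_m\|\Gamma_m-\check\Sigma\|^2 .$$
This last step, and its analysis, are those of $Q$-aggregation \cite{DRZ}.

\begin{prop}\label{agg}
Under the assumptions of Proposition \ref{sim},
$$\E\|\Gamma_\pi-\Sigma\|^2\le\min_m\|\Gamma_m-\Sigma\|^2+\frac{C\kappa}N\Big(as+\frac{Ta^2}n\Big).$$
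\end{prop}

\subsection{Auxiliary Gaussian inequalities}

We use three known facts. The first is in \cite[Example 2.12]{BLM}. The second combines the Chevet--Gordon inequality \cite{Gor} with Gaussian concentration. The third is the exponential inequality for martingales with conditionally Gaussian increments.

\begin{lem}\label{known}
Let $u>0$.
\begin{enumerate}
\item[(i)] For independent standard normal variables $g_l$ and a real vector $\mu$,
$$\PP\Big(\Big|\sum_l\mu_l(g_l^2-1)\Big|>2|\mu|\sqrt u+2u\max_l|\mu_l|\Big)\le2e^{-u}.$$
\item[(ii)] If $G$ has independent columns $\mathcal N(0,c_i\Id_n)$ and $\bar c=\max_ic_i$, then
$$\PP\Big(\|G\|_\op>\sqrt{n\bar c}+\big({\textstyle\sum_ic_i}\big)^{1/2}+\sqrt{2u\bar c}\Big)\le e^{-u}.$$
\item[(iii)] If the $g_j$ are independent standard normal vectors and each $Y_j$ is a function of $g_1,\dots,g_{j-1}$, then for $y\ge0$
$$\PP\Big(\Big(\sum_j\langle Y_j,g_j\rangle\Big)^2>2yu,\ \sum_j|Y_j|^2\le y\Big)\le2e^{-u}.$$
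\end{enumerate}
\end{lem}

Set $U_i=x_ix_i^\top-\Sigma$, $\xi=S-\Sigma$, and $\xi_I=\frac1n\sum_{i\in I}U_i$ for $I\subset\{1,\dots,n\}$.

\begin{prop}\label{gmax}
Let $x$ be Gaussian, so that we may take $a^2=5nR_0$. Fix $I$, symmetric matrices $D_1,\dots,D_M$ of norm at most one, and projections $P_1,\dots,P_M$.
\begin{enumerate}
\item[(a)] If $L\le n^3$, then $\E\max_j\langle D_j,\xi_I\rangle^2\le C(1+\sqrt{L/n})R_0$.
\item[(b)] If $L\le n$, then $\E\max_j\big[\langle\cQ_{P_j}D_j,\xi_I\rangle^4/b(P_j)^2\big]\le C(aL/n)^2$.
\end{enumerate}
\end{prop}

\section{Appendix}

\subsection{Proofs of Lemmas \ref{spec}, \ref{enl} and \ref{var}}

We first record two consequences of \eqref{kurt}. For all $p\times p$ matrices $A,A'$,
\begin{align}
\E\big[|Ax|^2|A'x|^2\big]&\le\kappa\,\E|Ax|^2\,\E|A'x|^2,\label{k1}\\
\E(x^\top Ax)^2&\le\kappa\,\|\Sigma^{1/2}A\Sigma^{1/2}\|_{1}^2,\label{k2}
\end{align}
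where $\|\cdot\|_q$ is the Schatten norm. For \eqref{k1}, expand in coordinates and use the Cauchy--Schwarz inequality. For \eqref{k2}, write $x=\Sigma^{1/2}g$, where $g$ is a linear image of $x$ with covariance at most $\Id$. A singular value decomposition gives $x^\top Ax=\sum_is_i\langle e_i,g\rangle\langle f_i,g\rangle$ with unit vectors $e_i,f_i$, and each product $\langle e_i,g\rangle\langle f_i,g\rangle$ has $L^2$ norm at most $\sqrt\kappa$.

\begin{proof}[Proof of Lemma \ref{spec}]
Let $\Pi$ be a projection and $t=\Tr(\Pi\Sigma)$. Choose an orthonormal basis $(e_i)$ of its range which diagonalizes $\Pi\Sigma\Pi$. By \eqref{kurt},
$v(\Pi)\ge\sum_i\operatorname{Var}(\langle e_i,x\rangle^2)\ge\|\Pi\Sigma\Pi\|^2/\kappa$. Hence
\begin{equation}\label{tv}
t^2\le\E|\Pi x|^4=v(\Pi)+\|\Pi\Sigma\Pi\|^2\le(1+\kappa)v(\Pi).
\end{equation}
Take $\Pi=\Pi_{m_0}$ and $b=b(\Pi)$. By \eqref{risk}, \eqref{tv} and the Cauchy--Schwarz inequality, $t+\sqrt n\,b\le a$.

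The matrix $\Sigma$ is at distance $b$ from $\Pi\Sigma\Pi$, which is non-negative with trace $t$. So every projection $P$ of rank at most $n$ satisfies $\Tr(P\Sigma)\le t+\sqrt n\,b\le a$. The eigenvalues of $\Pi\Sigma\Pi$ after the $n$-th are at most $t/n$, so their squares sum to at most $t^2/n$. The Eckart--Young theorem then gives $(\sum_{i>n}\lambda_i^2)^{1/2}\le b+t/\sqrt n\le a/\sqrt n$.

The three consequences follow by splitting each sum at $n$. For the second we use $\lambda_k\le a/k$, and for the third the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{enl}]
Let $t=\Tr(\Pi\Sigma)$ and $e=\|E\Sigma E\|$. Since $\|\Pi'\Sigma\Pi'\|^2\ge\|\Pi\Sigma\Pi\|^2+e^2$, we have $b(\Pi')^2\le b(\Pi)^2-e^2$, and in particular $e\le b(\Pi)$. By \eqref{k1} and $\Tr(E\Sigma)\le\sqrt k\,e$,
$$v(\Pi')\le v(\Pi)+2\kappa t\sqrt k\,e+\kappa ke^2 .$$
Therefore
$$R(\Pi')-R(\Pi)\le-e^2+\frac{2\kappa t\sqrt k}n\,e+\frac{\kappa k}ne^2\le\frac kn\Big(\kappa^2\frac{t^2}n+\kappa\,b(\Pi)^2\Big),$$
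and \eqref{tv} concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var}]
As $D$ is symmetric, $\langle D,\cQ_P(xx^\top)\rangle=x^\top Ax$ with $A=P^\perp D(\Id+P)$, and $\|A\|\le2$. Let $U$ project onto the $\min(n,p)$ leading eigenvectors of $\Sigma$, and write
$$x^\top Ax=x^\top AUx+x^\top UAU^\perp x+x^\top U^\perp AU^\perp x .$$
We have $\E|Ux|^2\le a$ and $\lambda_{n+1}\le a/n$ by Lemma \ref{spec}. The first term is at most $2|DP^\perp x||Ux|$ in absolute value, so by \eqref{k1} its second moment is at most $4\kappa a\,\E|DP^\perp x|^2$. The second is at most $|Ux||AU^\perp x|$, with second moment at most $\kappa a\lambda_{n+1}\|A\|^2\le4\kappa a^2/n$. For the third, \eqref{k2} and H\"older's inequality for Schatten norms give the bound
$$\kappa\|\Sigma^{1/2}U^\perp\|_4^4\,\|A\|^2\le4\kappa\sum_{i>n}\lambda_i^2\le\frac{4\kappa a^2}n .$$
The second moment of the sum is at most three times the sum of these bounds.
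\end{proof}

\subsection{Proofs of Propositions \ref{sim} and \ref{agg}}

\begin{proof}[Proof of Proposition \ref{sim}]
Let $Z=\max_j|\widehat\mu_j-\langle D_j,\Sigma\rangle|$. The error made in round $t$ for the index $j$ is $w_{t,j}+h_{t,j}$, where
$$w_{t,j}=\langle D_j,\cQ_{P_t}(S_t-\Sigma)\rangle,\qquad h_{t,j}=\langle D_j,\cP_{P_t}(S'-\Sigma)\rangle .$$
The weights $\alpha_t$ and the projection $P_t$ depend only on the blocks before $t$. Since $\Tr\,\nu_t\le1$, the rank of $E_t$ is at most $T$.

\medskip\noindent\textbf{Number of flags.}
In each round the flagged indices have total weight at most $1/16$, so the normalizing factor is at most $17/16$. If $j$ is flagged $f_j$ times in all, then $1\ge\alpha_{T+1,j}\ge2^{f_j}J^{-1}(16/17)^T$. Thus, for every realization,
\begin{equation}\label{flags}
f_j\le\log_2J+T\log_2(17/16)\le T/8 .
\end{equation}

\medskip\noindent\textbf{Study of $h_{t,j}$.}
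Since $FD_jF=0$, we have $|h_{t,j}|\le h_t:=\|(\cP_{P_t}-\cP_F)(S'-\Sigma)\|$ for all $j$. Moreover $\Tr(E_t\Sigma)\le s\le a$ and $\Tr(F\Sigma)\le a$. We also have
$$\|(\cP_{P_t}-\cP_F)(xx^\top)\|^2=|P_tx|^4-|Fx|^4\le2|E_tx|^2|P_tx|^2 .$$
As $S'$ is independent of $P_t$, \eqref{k1} gives $\E h_t^2\le4\kappa as/N$. Set $H^2=\frac8T\sum_th_t^2$. Then $\E H^2\le32\kappa as/N$, and $h_t>H$ in at most $T/8$ rounds.

\medskip\noindent\textbf{Study of $w_{t,j}$.}
Condition on the blocks before $t$. Let $\tau=s/T$, and let $q_j=\Tr(P_t^\perp D_j^2P_t^\perp\Sigma)$ be the conditional mean of $y_{t,j}$. The matrix $P_t^\perp\nu_tP_t^\perp$ is non-negative and vanishes on the range of $F$. Its trace is at most $1$ and its operator norm is at most $1/T$. Ky Fan's maximum principle gives
$$\sum_j\alpha_{t,j}q_j=\Tr(P_t^\perp\nu_tP_t^\perp\Sigma)\le\tau .$$
Also $q_j\le\|F^\perp\Sigma F^\perp\|_\op\le T\tau$ for every $j$.

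Set $V=24\kappa(64a\tau+a^2/n)/B$ and $\epsilon=2^{-16}$. For $z\ge V/\epsilon$, let $\Omega_{t,j}$ be the event that $w_{t,j}^2>z$ and $j$ is not flagged in round $t$. We claim that its conditional probability is at most
\begin{equation}\label{beta}
\beta(z)=\min\{\epsilon,\ TV/z\}.
\end{equation}
By Lemma \ref{var}, the centred variable $w_{t,j}$ has variance at most $24\kappa(aq_j+a^2/n)/B\le TV$, which gives the bound $TV/z$. For the bound $\epsilon$ there are two cases.
\begin{itemize}
\item If $q_j\le64\tau$, this variance is at most $V$, and the probability is at most $V/z\le\epsilon$.
\item If $q_j>64\tau$ and $j$ is not flagged, then $y_{t,j}\le q_j/2$ or $\bar y_t>2\tau$. By \eqref{k1}, the variances of $y_{t,j}$ and $\bar y_t$ are at most $\kappa q_j^2/B$ and $\kappa\tau^2/B$. Chebyshev's inequality bounds the probability by $4\kappa/B+\kappa/B\le\epsilon$.
\end{itemize}

\medskip\noindent\textbf{Conclusion.}
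Suppose that $Z>H+\sqrt z$. Then for some $j$, at least $T/2$ rounds satisfy $|w_{t,j}+h_{t,j}|>H+\sqrt z$. Remove the rounds where $h_t>H$ and those where $j$ is flagged. By \eqref{flags} at least $T/4$ rounds remain, and $\Omega_{t,j}$ holds in each of them. We take a union bound over $j$ and over the set of these rounds, and apply \eqref{beta} by successive conditioning:
$$\PP(Z>H+\sqrt z)\le J2^T\beta(z)^{T/4}\le4^T\epsilon^{T/4}\Big(\frac{TV}{\epsilon z}\Big)^2\le\Big(\frac V{\epsilon z}\Big)^2 .$$
Here we used $J\le2^T$, $T/4\ge2$ and $\epsilon^{T/4}=16^{-T}$. Integrating in $z$ gives $\E(Z-H)_+^2\le2V/\epsilon$. Hence $\E Z^2\le2\E H^2+4V/\epsilon$, and the result follows from $V=24\kappa(64as+Ta^2/n)/N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{agg}]
With $Z$ as above, the definition of $\check\Sigma$ gives $|\langle D_j,\check\Sigma-\Sigma\rangle|\le2Z$ for all $j$. The criterion $G(\pi)$ is the sum of $\|\Gamma_\pi\|^2$ and an affine function of $\pi$. Comparing its minimum with its value at the vertex $m$, we get
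$$2\|\Gamma_m-\check\Sigma\|^2\ge G(\pi)+\|\Gamma_m-\Gamma_\pi\|^2=2\|\Gamma_\pi-\check\Sigma\|^2+\sum_l\pi_l\|\Gamma_l-\Gamma_m\|^2 .$$
Consequently
\begin{align*}
\|\Gamma_\pi-\Sigma\|^2-\|\Gamma_m-\Sigma\|^2&=\|\Gamma_\pi-\check\Sigma\|^2-\|\Gamma_m-\check\Sigma\|^2+2\langle\Gamma_\pi-\Gamma_m,\check\Sigma-\Sigma\rangle\\
&\le\sum_l\pi_l\Big(4Z\|\Gamma_l-\Gamma_m\|-\frac12\|\Gamma_l-\Gamma_m\|^2\Big)\le8Z^2 .
\end{align*}
It remains to apply Proposition \ref{sim}.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

In \eqref{param} we have $T\le CL$. If the constant in the theorem is large enough, then $\delta\le1/20$ and $B\ge5\cdot2^{16}\kappa$. Moreover $n\delta\le N\le2n\delta$ and $T/N\le\delta^4$. In particular $5N\le n/2$, and Proposition \ref{agg} applies in steps 1 and 3, conditionally on the earlier parts of the sample.

In step 1 we have $s=\Lambda_T(\Sigma)\le a$, and the candidate $m_0$ has risk at most $nR_0/N\le a^2/N$. Hence
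$$\E\|\overline\Sigma-\Sigma\|^2\le C\kappa a^2/N .$$

In step 2, $\|F^\perp\overline\Sigma F^\perp\|$ is the distance from $\overline\Sigma$ to the matrices of rank at most $N$. By Lemma \ref{spec} it is at most $\|\overline\Sigma-\Sigma\|+a\sqrt{2/N}$. So the quantity $s=\Lambda_T(F^\perp\Sigma F^\perp)$ of step 3 satisfies
$$\E s\le\sqrt T\,\E\|F^\perp\Sigma F^\perp\|\le\sqrt T\big(2\,\E\|\overline\Sigma-\Sigma\|+a\sqrt{2/N}\big)\le C\sqrt\kappa\,a\delta^2 .$$

In step 3 all candidates have the same block $FS^{(3)}F$. The matrix $S^{(3)}$ is independent of $F$, and $\Pi'_{m_0}-\Pi_{m_0}$ is a projection of rank at most $N$. Lemma \ref{enl} and Proposition \ref{agg} give
$$\E\|\widetilde\Sigma-\Sigma\|^2\le\frac n{n-5N}\Big(1+\frac{2\kappa^3N}n\Big)R_0+\frac{C\kappa a^2}N\big(\sqrt\kappa\,\delta^2+\delta^5\big).$$
Since $a^2/N\le(\kappa+2)R_0/\delta$, the right side is at most $(1+C\kappa^3\delta)R_0$. \qed

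\subsection{Proof of Proposition \ref{gmax}}

\noindent\textbf{Part (a).}
Since $\xi_I$ is a conditional expectation of $\xi$, Jensen's inequality reduces the claim to $\xi_I=\xi$. Work in an eigenbasis of $\Sigma$. The $j$-th coordinates of the $n$ observations form the vector $\sqrt{\lambda_j}g_j$, where the $g_j$ are independent standard normal vectors of $\R^n$.

Let $k=\max(n,\lceil L\rceil)$. Let $\mathcal S$ consist of the diagonal pairs and of the pairs $(i,j)$ with $\min(i,j)\le n$ and $\max(i,j)\le k$. For any $D$ with $\|D\|\le1$, these entries contribute at most $(\sum_{\mathcal S}\xi_{ij}^2)^{1/2}$ to $|\langle D,\xi\rangle|$. By Lemma \ref{spec},
\begin{equation}\label{strong}
\E\sum_{\mathcal S}\xi_{ij}^2\le\frac2n\|\Sigma\|^2+\frac2n\Lambda_n(\Sigma)\Lambda_k(\Sigma)\le\frac{8a^2}n\sqrt{\frac kn}.
\end{equation}

The other entries contribute $\frac2n\sum_j\langle Y_j,g_j\rangle$, where
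$$Y_j=\sum_{i<j,\ (i,j)\notin\mathcal S}D_{ij}\sqrt{\lambda_i\lambda_j}\,g_i .$$
Set $c_i=\lambda_i\lambda_k$ for $i\le n$ and $c_i=\lambda_i^2$ for $i>n$. Every pair in the last sum satisfies $\lambda_i\lambda_j\le c_i$, because $i\le n$ forces $j>k$. So if $G$ is the matrix with columns $\sqrt{c_i}g_i$, then
$$\sum_j|Y_j|^2\le\|G\|_\op^2 ,$$
and this bound does not depend on $D$.

Lemma \ref{spec} gives $\lambda_k\le2a/\sqrt{kn}$ and $\lambda_{n+1}\le a/n$, and then
$$w:=n\max_ic_i+\sum_ic_i\le Ca^2\Big(\sqrt{\frac nk}+\frac1n\Big).$$
For $u\ge1$, Lemma \ref{known}(ii) gives $\PP(\|G\|_\op^2>9uw)\le e^{-u}$. By Lemma \ref{known}(iii) and a union bound, with probability at least $1-2e^{-u}$ all $M$ matrices satisfy
$$\Big(\sum_j\langle Y_j,g_j\rangle\Big)^2\le18u^2w\log(2eM).$$
After integration in $u$, these entries contribute at most
$$\frac{CLw}{n^2}\le\frac{Ca^2}n\Big(\frac L{\sqrt{kn}}+\frac L{n^2}\Big)\le\frac{Ca^2}n\sqrt{\frac Ln}$$
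to the expected maximal square, since $L\le k$ and $L\le n^3$. Together with \eqref{strong}, this proves (a).

\medskip\noindent\textbf{Part (b).}
We have $\cQ_PD=P^\perp D+PDP^\perp$, $\|P^\perp\Sigma P^\perp\|_\op\le b(P)$ and $\|\Sigma\|_\op\le a$. Hence $K=\Sigma^{1/2}(\cQ_PD)\Sigma^{1/2}$ satisfies $\|K\|\le2\sqrt{a\,b(P)}$ when $\|D\|\le1$. Diagonalizing $K$ and using Lemma \ref{known}(i), we obtain
$$\PP\Big(|\langle\cQ_PD,\xi_I\rangle|>4\sqrt{a\,b(P)}\Big(\sqrt{\frac un}+\frac un\Big)\Big)\le2e^{-u}.$$
A union bound and an integration give (b). \qed

\subsection{Proof of Theorem \ref{th2}}

Set
$$A_m=\|\cP_m\xi\|^2,\qquad\ell_m=\|\widehat\Sigma_m-\Sigma\|^2=b_m^2+A_m,\qquad W_m=\frac1{n^2}\sum_{i\ne j}\langle\cP_mU_i,U_j\rangle .$$
For $\theta=1$ the penalty in \eqref{rule} equals $2(A_m-W_m)-2A_m/n$, while
$$\|S-\widehat\Sigma_m\|^2=b_m^2+2\langle\cQ_m\Sigma,\xi\rangle+\|\xi\|^2-A_m .$$
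So $\widehat m$ minimizes
\begin{equation}\label{crit}
\mathrm{cr}(m)=\ell_m-\frac2nA_m+2\langle\cQ_m\Sigma,\xi\rangle-2W_m ,
\end{equation}
and $\E\,\mathrm{cr}(m_0)\le R_0$.

We use the standard decoupling by a random partition. Let $I$ be a uniform random subset of $\{1,\dots,n\}$, independent of the data, and let $\E_I$ denote the average over $I$. Then
\begin{equation}\label{dec}
W_m=4\,\E_I\langle\cP_m\xi_I,\xi_{I^c}\rangle,\qquad H_m:=4\,\E_I\|\cP_m\xi_I\|^2=2A_m-W_m .
\end{equation}
Write $D_{m,I}=\cP_m\xi_I/\|\cP_m\xi_I\|$. For fixed $I$, these matrices are independent of $\xi_{I^c}$.

\medskip\noindent\textbf{A bound up to a constant.}
Let
$$Z^2=\E_I\max_m\langle D_{m,I},\xi_{I^c}\rangle^2+\max_m\frac{\langle\cQ_m\Sigma,\xi\rangle^2}{b_m^2}.$$
Proposition \ref{gmax}(a) gives $\E Z^2\le C(1+\sqrt{L/n})R_0$. By \eqref{dec} and the Cauchy--Schwarz inequality, $|W_m|\le2Z\sqrt{H_m}$. Thus $H_m\le2A_m+H_m/2+2Z^2$, and so
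\begin{equation}\label{Hm}
H_m\le4A_m+4Z^2,\qquad|W_m|\le4Z\sqrt{A_m}+4Z^2 .
\end{equation}
As $n\ge4$, it follows that for every $m$
$$\mathrm{cr}(m)\ge\tfrac12\ell_m-10Z\sqrt{\ell_m}-8Z^2\ge\tfrac14\ell_m-108Z^2 .$$
Therefore
\begin{equation}\label{rough}
\E\ell_{\widehat m}\le4R_0+432\,\E Z^2\le C(1+\sqrt{L/n})R_0 .
\end{equation}
This proves the theorem when $L\ge\sqrt n$.

\medskip\noindent\textbf{The case $L\le\sqrt n$.}
We have $\cP_m-\cP_{m_0}=\cQ_{m_0}\cP_m-\cP_{m_0}\cQ_m$. Taking the adjoint in the second product and exchanging $I$ with $I^c$, we deduce from \eqref{dec} that
$$W_m-W_{m_0}=4\,\E_I\big\langle\cQ_{m_0}\cP_m\xi_I-\cQ_m\cP_{m_0}\xi_I,\ \xi_{I^c}\big\rangle .$$
Define $Y\ge0$ by
$$Y^2=\E_I\max_m\frac{\langle\cQ_{m_0}D_{m,I},\xi_{I^c}\rangle^2}{b_{m_0}}+\E_I\max_m\frac{\langle\cQ_mD_{m_0,I},\xi_{I^c}\rangle^2}{b_m}+\max_m\frac{\langle\cQ_m\Sigma,\xi\rangle^2}{b_m^3}.$$
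Proposition \ref{gmax}(b) and Jensen's inequality give $\E Y^4\le C(aL/n)^2$. Almost surely, for all $m$,
$$|\langle\cQ_m\Sigma,\xi\rangle|\le Yb_m^{3/2},\qquad|W_m-W_{m_0}|\le2Y\big(\sqrt{H_mb_{m_0}}+\sqrt{H_{m_0}b_m}\big).$$
Taking expectations in $\mathrm{cr}(\widehat m)\le\mathrm{cr}(m_0)$, we get from \eqref{crit}
$$\E\ell_{\widehat m}\le R_0+\frac2n\E\ell_{\widehat m}+4\,\E\Big[Y\Big(b_{\widehat m}^{3/2}+\sqrt{H_{\widehat m}b_{m_0}}+\sqrt{H_{m_0}b_{\widehat m}}\Big)\Big].$$
By \eqref{Hm} and \eqref{rough}, each of $b_{\widehat m}^2$, $b_{m_0}^2$, $H_{\widehat m}$ and $H_{m_0}$ has expectation at most $CR_0$. H\"older's inequality with exponents $4,2,4$ bounds the last term by
$$C\sqrt{\frac{aL}n}\,R_0^{3/4}\le C\frac{\sqrt L}{n^{1/4}}R_0 .$$
The term $\frac2n\E\ell_{\widehat m}\le CR_0/n$ obeys the same bound. \qed

\subsection{Proofs of Theorem \ref{th3} and Corollary \ref{cor}}

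All the lower bounds use one family of laws. Let $d\ge1$ satisfy $2^d\le M$, let $p=d+1$, and number the coordinates from $0$ to $d$. Fix $\vartheta_0\ge1$ and set $\gamma^2=1/(8n\vartheta_0)$. For $\omega\in\{-1,1\}^d$ and $\vartheta\in[\vartheta_0,2\vartheta_0]$, let $x$ be Gaussian with covariance
$$\Sigma=\vartheta z_\omega z_\omega^\top+P_0,\qquad z_\omega=(1,\gamma\omega),\qquad P_0=\mathrm{diag}(0,1,\dots,1).$$
The coordinate $x^{(0)}$ has law $\mathcal N(0,\vartheta)$. Given $x^{(0)}$, the other coordinates are independent with laws $\mathcal N(\gamma\omega_jx^{(0)},1)$.

We apply Assouad's argument \cite{Tsy}. If two vectors $\omega$ differ in one coordinate, the Kullback divergence between the two laws of the sample is $2n\gamma^2\vartheta\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So for $\omega$ uniform, every $\vartheta$ and every estimator $\widehat\omega$,
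\begin{equation}\label{ass}
\PP(\widehat\omega_j\ne\omega_j)\ge1/4,\qquad1\le j\le d .
\end{equation}

\medskip\noindent\textbf{Proof of \eqref{lb1} and \eqref{lb2}.}
Take as models the $2^d$ lines $\R z_\omega$, and put $\zeta=d\gamma^2$. For the true line, $b(\Pi)^2\le\|P_0\|^2=d$ and $v(\Pi)=2(\Tr\,\Pi\Sigma)^2\le2\vartheta^2(1+2\zeta)^2$. Hence
\begin{equation}\label{orac}
\frac{R_0}{\vartheta^2}\le\frac d{\vartheta_0^2}+\frac2n(1+2\zeta)^2 .
\end{equation}

Draw $\omega$ uniformly and, independently, draw $t=\log(\vartheta/\vartheta_0)$ from a fixed smooth density $q$ supported in $[0,\log2]$ with finite Fisher information $\mathcal I(q)$. Let $\widetilde\Sigma$ be any estimator with finite Bayes risk. We have $\Sigma_{0j}=\Sigma_{j0}=\vartheta\gamma\omega_j$. By \eqref{ass}, these $2d$ entries contribute at least $\zeta/2$ to $\E[\|\widetilde\Sigma-\Sigma\|^2/\vartheta^2]$.

For the entry $\Sigma_{00}=\vartheta$ we use the van Trees argument \cite{GL}. Fix $\omega$ and let $f_t$ be the density of the sample. Its Fisher information in $t$ is $n/2$. An integration by parts in $t$ gives
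$$\E\Big[\Big(\frac{\widetilde\Sigma_{00}}\vartheta-1\Big)\big(\partial_t\log(f_tq)-1\big)\Big]=\iint(\widetilde\Sigma_{00}-\vartheta)\,\partial_t\Big(\frac{f_tq}\vartheta\Big)=1 .$$
By the Cauchy--Schwarz inequality, $\E(\widetilde\Sigma_{00}/\vartheta-1)^2\ge(n/2+\mathcal I(q)+1)^{-1}$. Adding the two contributions and dividing by \eqref{orac}, we obtain
\begin{equation}\label{ratio}
\rho_\cG(n,M)\ge\frac{n/(n+C)+d/(32\vartheta_0)}{nd/(2\vartheta_0^2)+(1+2\zeta)^2}.
\end{equation}

Note that $\lfloor\log_2M\rfloor\ge L/2$. Choose first $d=\min(\lfloor\log_2M\rfloor,n)$ and $\vartheta_0=32n$. Then $\zeta\le1/n$, and the right side of \eqref{ratio} is at least
$$\frac{1+d/(1024n)-C/n}{1+d/(2048n)+C/n},$$
which proves \eqref{lb1}. Choose next $d=\min(\lfloor\log_2M\rfloor,n^3)$ and $\vartheta_0=\sqrt{nd}$. Then $\zeta\le1/8$, the denominator of \eqref{ratio} is at most $3$, and the numerator is at least $c(1+\sqrt{d/n})$. This proves \eqref{lb2}.

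\medskip\noindent\textbf{Proof of \eqref{lb3}.}
Let $\vartheta=\vartheta_0=\sqrt n$ and $d\le\sqrt n$. Put $h=\gamma\sqrt{nd}$, so that $h^2=d/(8\sqrt n)$ and $n^{-1/2}\le8h^2$. The models are now the hyperplanes orthogonal to the unit vectors
$$u_\eta=\Big(-\frac1{\sqrt n},\ \sqrt{1-\frac1n}\,\frac\eta{\sqrt d}\Big),\qquad\eta\in\{-1,1\}^d .$$
For a symmetric matrix $A$ we have
\begin{equation}\label{hyp}
\|\cQ_\eta A\|^2=2|Au_\eta|^2-(u_\eta^\top Au_\eta)^2 .
\end{equation}

Let $r=\langle\eta,\omega\rangle/d$. With numerical constants in the $O(\cdot)$ terms,
$$\vartheta\langle u_\eta,z_\omega\rangle=-1+hr+O(n^{-1}),\qquad\langle z_\omega,P_0u_\eta\rangle=O(n^{-1/2}),$$
and both $|z_\omega|^2$ and $|P_0u_\eta|^2$ equal $1+O(n^{-1})$. Since $\Sigma u_\eta=\vartheta\langle u_\eta,z_\omega\rangle z_\omega+P_0u_\eta$, we find
$$|\Sigma u_\eta|^2=(1-hr)^2+1+O(n^{-1/2}),\qquad u_\eta^\top\Sigma u_\eta=1+O(n^{-1/2}).$$
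By \eqref{hyp}, $b_\eta^2=3-4hr+O(h^2)$.

Next, $\Tr\,\Sigma\le3\sqrt n$ and $\Tr(P_0\Sigma)\le2d$. By \eqref{k1} with $\kappa=3$, we have $\E\|\xi\|^2\le27$ and $\E\|\xi P_0\|^2\le18d/\sqrt n$. Since $|\xi u_\eta|\le\|\xi\|/\sqrt n+\|\xi P_0\|$, \eqref{hyp} yields
$$\E\max_\eta\|\cQ_\eta\xi\|^2\le Ch^2 .$$

The loss of the model $\eta$ is $b_\eta^2+\|\xi\|^2-\|\cQ_\eta\xi\|^2$. Taking $\eta=\omega$ shows that
$$R_0\le3-4h+\E\|\xi\|^2+Ch^2\le C .$$
Let $\widehat\eta$ be any selection rule. By \eqref{ass} there is an $\omega$ for which $\E\langle\widehat\eta,\omega\rangle\le d/2$. For this $\omega$,
$$\E\|\widehat\Sigma_{\widehat\eta}-\Sigma\|^2\ge3-2h+\E\|\xi\|^2-Ch^2\ge R_0+2h-Ch^2 .$$
Choose $d=\min(\lfloor\log_2M\rfloor,\lfloor c_0\sqrt n\rfloor)$, with $c_0\le1$ so small that $Ch\le1$, and $n_0$ so large that $d\ge1$. We obtain
$$\rho^{\rm sel}_\cG(n,M)\ge1+ch\ge1+c\min\{1,\sqrt L/n^{1/4}\}.$$
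This gives \eqref{lb3} when $L\le C_1n$, for any numerical constant $C_1$. If $C_1$ is large enough, the range $C_1n<L\le n^3$ follows from \eqref{lb2} and $\rho^{\rm sel}_\cG\ge\rho_\cG$. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from Theorem \ref{th1}, \eqref{lb1} and $\rho_\cG\le\rho_{\cK_\kappa}$. In part (b), the lower bound is \eqref{lb2}. The upper bound is Theorem \ref{th2} when $L\le n^3$. When $L>n^3$, the estimator $0$ has risk $\|\Sigma\|^2\le10nR_0$ by Lemma \ref{spec}. Part (c) follows from Theorem \ref{th2}, \eqref{lb3} and the monotonicity of $\rho^{\rm sel}_\cG$ in $M$.
\end{proof}

\end{document}
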